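\documentclass{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{fullpage,booktabs,graphicx}

\newtheorem{definition}{Definition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{corollary}[definition]{Corollary}

\DeclareMathOperator{\Regret}{Regret}
\DeclareMathOperator{\Reward}{Reward}
\DeclareMathOperator{\Top}{Top}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\sign}{sign}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\norm}[1]{\left\|{#1}\right\|}

\title{Coin Betting and the Price of Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Parameter-free algorithms for online linear optimization are often designed on
the real line and then transferred to a Hilbert space. The known transfers
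either impose a differential inequality on the betting potential, or add a term
of order $\norm{u}\sqrt t$ to the regret against a competitor $u$.

We determine how far these reductions can be improved. Every regret bound
$B_t(|u|)$ attainable by betting on binary coins is attainable in every Hilbert
space, at all times simultaneously, after adding $(\kappa-1)B_t(0)+5\norm{u}$,
where $\kappa=1.312\ldots$ is an explicit Gaussian constant. A lower bound in
the plane shows that $\kappa$ is optimal. More generally, we find all pairs
$(\alpha,\beta)$ for which $\alpha B_t(\norm{u})+\beta B_t(0)+O(\norm{u})$ is
always attainable. With $2\kappa$ in place of $\kappa$, a simple randomized
reduction also covers data-dependent bounds.
\end{abstract}

\section{Introduction}

Online Linear Optimization (OLO) over a real Hilbert space $\cH$ is a repeated
game. At time $t$ the learner commits to $w_t\in\cH$, and the adversary answers
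with a reward vector $g_t$ of norm at most $1$. With $G_t=\sum_{i\le t}g_i$, the
learner is evaluated through
\[
\Reward_t=\sum_{i=1}^t\langle g_i,w_i\rangle
\qquad\text{and}\qquad
\Regret_t(u)=\langle G_t,u\rangle-\Reward_t \; .
\]
We study guarantees of the form $\Regret_t(u)\le B_t(\norm{u})$ for all $t$ and
$u$. For a parameter-free algorithm, $B_t(0)$ is typically a constant $\epsilon$,
and $B_t(r)$ grows like $r\sqrt{t\ln(rt/\epsilon)}$.

On the real line this game amounts to betting on a coin. There, the attainable
guarantees are described exactly by expectations over a simple random
walk~\cite{Cover,MA}, and much of the work on sharp constants and optimal
trade-offs starts from this case~\cite{ZCP,ZR}.

Two general methods lead from the line to $\cH$. Orabona and P\'al~\cite{OP},
building on McMahan and Orabona~\cite{MO}, showed that nothing is lost if the
bettor comes from an \emph{excellent} potential. Such a potential is
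logarithmically convex and satisfies $xF_t''(x)\ge F_t'(x)$, which is condition
(d) of \cite[Definition~2]{OP}. This excludes, for instance, the payoffs
$[|x|-k]_+$, which give the best trade-off on the line between the regret at the
origin and the regret at a given radius. Cutkosky and Orabona~\cite{CO} handle
any bettor, by pairing it with a second learner for the direction. The regret of
that learner, of order $\norm{u}\sqrt t$, is added to the bound; see
Table~\ref{table}. Neither method says how much has to be lost for a general
guarantee.

Dimension has also been studied for martingales. Hilbert-valued martingales can
be reduced to planar ones~\cite{KS}, and they obey dimension-free exponential
bounds~\cite{Pinelis-a,Hayes}. Vector Rademacher sums can be compared with
scalar variables for a restricted class of convex test
functions~\cite{Pinelis-b}. The question above calls for a comparison with the
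simple random walk for \emph{all} convex payoffs, with arbitrary dependence on
time.

\begin{table}[t]
\centering
\resizebox{\linewidth}{!}{%
\begin{tabular}{l l l}
\toprule
Reduction & Bettors covered & Regret in $\cH$\\
\midrule
\cite{MO,OP} & Excellent potentials & $B_t(\norm{u})$\\
\cite{CO} & All & $B_t(\norm{u})+O(\norm{u}\sqrt t)$\\
\midrule
This paper, Sec.~\ref{sec:sharp} & All &
 $B_t(\norm{u})+(\kappa-1)B_t(0)+5\norm{u}$\\
This paper, Sec.~\ref{sec:sharp} & All &
 $\sqrt{\pi/2}\,B_t(\norm{u})+6\norm{u}$\\
This paper, Sec.~\ref{sec:data} & All, with data-dependent $B_t$ &
 $B_t(\norm{u})+(2\kappa-1)B_t(0)+7\norm{u}$\\
\bottomrule
\end{tabular}}
\caption{Transferring a guarantee $B_t$ from the line to a Hilbert space. By
Theorem~\ref{thm:lower}, the constants $\kappa-1=0.312\ldots$ and
$\sqrt{\pi/2}$ cannot be decreased.}
\label{table}
\end{table}

\medskip\noindent\textbf{Contributions.}
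We show that condition (d) cannot simply be deleted from the reduction
of~\cite{OP}, and we prove a lower bound on the overhead of any reduction that
covers all guarantees (Theorem~\ref{thm:lower}). We then match this lower bound
along its whole trade-off curve, without knowledge of the horizon
(Theorem~\ref{thm:upper}). The main tool is a representation of the
Hilbert-space game by distributions over one-dimensional games, with mass
functions that are log-concave in $x^2$. We also give a black-box reduction for
data-dependent bounds that needs no direction learner
(Theorem~\ref{thm:data}), and a sharp optimal stopping inequality for
Hilbert-valued martingales (Corollary~\ref{cor:mart}).

\section{Preliminaries}

We write $[x]_+=\max\{x,0\}$ and $Pf(x)=\frac12(f(x+1)+f(x-1))$. The simple
random walk is $S_t$. The variable $Z$ is standard normal, with density
$\varphi$, tail $Q(b)=\Pr[Z>b]$, and
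$H(b)=\varphi(b)/Q(b)=\E[Z\mid Z>b]$. The function $H$ is strictly increasing.
We define $b_*$ and $\kappa$ by
\[
H(b_*)=1, \qquad \kappa=\frac{1}{2Q(b_*)} \; .
\]
Numerically, $b_*=0.3026\ldots$ and $\kappa=1.3120\ldots$

Probability spaces are atomless, and $\norm{V}_2=(\E V^2)^{1/2}$. For
$p\in(0,1]$, the \emph{tail mean} of $V$ is
\begin{equation}\label{eq:top}
\Top_p(V)=\max_{A:\,\Pr[A]=p}\E[V\mid A]
=\min_{b\in\R}\Big\{b+\tfrac1p\E[V-b]_+\Big\} \; .
\end{equation}
This is the conditional value-at-risk, and the minimum is attained at a
$(1-p)$-quantile of $V$~\cite{RU}.

\medskip\noindent\textbf{Bettors and guarantees.}
A \emph{bettor} is a deterministic algorithm for OLO over $\R$. It may borrow
money. A \emph{binary bettor} only has to handle coins $g_t\in\{-1,1\}$. A
\emph{guarantee} is any sequence of functions
$B_t:[0,\infty)\to\R\cup\{+\infty\}$, $t\ge1$, with $B_t(0)$ finite. An algorithm
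has this guarantee if $\Regret_t(u)\le B_t(\norm{u})$ for all $t$, all $u$, and
all reward sequences. Equivalently,
\begin{equation}\label{eq:dual}
\Reward_t\ge r\norm{G_t}-B_t(r)\qquad\text{for all $t\ge1$ and $r\ge0$.}
\end{equation}
Averaging \eqref{eq:dual} over fair coins gives
$B_t(r)\ge r\,\E|S_t|\ge r\sqrt{t/3}$. So an additive $O(\norm{u})$ changes any
attainable guarantee only by a factor $1+O(1/\sqrt t)$.

\begin{lemma}[Averaging]\label{lem:avg}
Let $R$ and $X$ be bounded random variables with $R\ge r|X|-B_t(r)$ for all
$r\ge0$. Then, for all $p\in(0,1]$ and $r\ge0$,
\[
\tfrac1p\,\E R\ge r\Top_p(|X|)-B_t(r)-\big(\tfrac1p-1\big)B_t(0) \; .
\]
\end{lemma}
\begin{proof}
Use the hypothesis with $r$ on an event attaining the maximum in
\eqref{eq:top}, and with $0$ on its complement.
\end{proof}

\section{Warm-Up: From the Line to the Plane}\label{sec:lower}

A second dimension gives the adversary a move that goes back to~\cite{ABRT}. It
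picks a unit vector $g_t$ orthogonal to $G_{t-1}$, with the sign chosen so that
$\langle g_t,w_t\rangle\le0$. Against every algorithm, this gives
\begin{equation}\label{eq:orth}
\norm{G_T}=\sqrt T\qquad\text{and}\qquad\Reward_T\le0 \; .
\end{equation}

Two such rounds show that \cite[Theorem~3]{OP} fails without condition (d). Let
$F_t(x)=e^{(|x|-t+2)/2}$ for $t\ge2$, and let $F_1=PF_2$ and $F_0=PF_1$. These
functions are even, logarithmically convex, and strictly increasing to infinity
on $[0,\infty)$. They satisfy $PF_t\le F_{t-1}$, which together with convexity
gives condition (c) of \cite[Definition~2]{OP}. So they are coin betting
potentials for the endowment $\epsilon=F_0(0)=(1+e)/2<1.86$. The conclusion of
that theorem is equivalent to $\epsilon+\Reward_t\ge F_t(\norm{G_t})$. By
\eqref{eq:orth}, no algorithm in the plane achieves this, because
$F_2(\sqrt2)>2.02$.

Some overhead is therefore necessary. We measure it by two coefficients, one for
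$B_t(\norm{u})$ and one for $B_t(0)$.

\begin{definition}[Admissible Pair]\label{def:adm}
A pair $(\alpha,\beta)$ with $\alpha>0$ and $\beta\ge0$ is \textbf{admissible} if
\[
\alpha\ge1\qquad\text{and}\qquad
\alpha\,\Top_{\alpha/(\alpha+\beta)}(|Z|)\ge1 \; .
\]
\end{definition}

The minimal admissible pairs form the curve
\[
\alpha=\frac1{H(b)},\qquad\alpha+\beta=\frac1{2\varphi(b)},\qquad0\le b\le b_* \; ,
\]
which runs from $(\sqrt{\pi/2},0)$ to $(1,\kappa-1)$.

\begin{theorem}[Lower Bound in the Plane]\label{thm:lower}
Let $\alpha>0$ and $\beta\ge0$, and suppose that $(\alpha,\beta)$ is not
admissible. There is $\gamma>0$ with the following property. For every large
enough $T$, some bettor has a guarantee $B$ for which no algorithm over $\R^2$,
even one that knows $T$, ensures
\begin{equation}\label{eq:impossible}
\Regret_T(u)\le\alpha B_T(\norm{u})+\beta B_T(0)+\gamma\sqrt T\norm{u}
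\qquad\text{for all $\norm{u}\le1$.}
\end{equation}
\end{theorem}

The proof, in Appendix~\ref{app:lower}, uses the bettor that replicates the
payoff $[|x|-b\sqrt T]_+$. The adversary \eqref{eq:orth} is a very restricted one.
In general, an adversary can interleave radial and orthogonal moves over many
time scales, and then stop when the guarantee is most demanding. The next two
sections show that this freedom does not increase the overhead.

\section{Designing a Potential: Regular Distributions}\label{sec:regular}

We represent a position $G_t\in\cH$ by a \emph{random} sum of coins $X$, with
$\E X^2\approx\norm{G_t}^2$. An orthogonal move adds a fair coin to $X$. A move
with a radial component adds a fair coin and then splits the distribution into a
higher and a lower part, much as beliefs are split in repeated games~\cite{AM}.
Neither operation increases the bettor's average reward.

To use Lemma~\ref{lem:avg}, we need the tail mean of $|X|$ to be as large as
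$\norm{X}_2$. This is false for general distributions, so their shape has to be
controlled throughout the game.

\begin{definition}[Regular Distribution]\label{def:regular}
A probability mass function $q$ on $\{-t,-t+2,\dots,t\}$ is \textbf{regular} if
there is a log-concave function $h:[0,\infty)\to[0,\infty)$ such that
$q(x)=h(x^2)$ for all integers $x\equiv t\pmod2$. We denote the set of such $q$
by $\cL_t$, and we write $m_2(q)=\sum_xx^2q(x)$.
\end{definition}

The function $h$ may vanish outside an interval. Both operations preserve
regularity.

\begin{lemma}[Step and Split]\label{lem:split}
Let $t\ge2$ and $q\in\cL_{t-1}$, with $m_2(q)=y+1$ for some $y\ge0$.
\begin{enumerate}
\item[(a)] $Pq\in\cL_t$ and $m_2(Pq)=y+2$.
\item[(b)] Let $-2\sqrt y\le z_-<0<z_+\le2\sqrt y$, and define $\theta\in(0,1)$
by $\theta z_++(1-\theta)z_-=0$. There are $q_+,q_-\in\cL_t$ with
\[
Pq=\theta q_++(1-\theta)q_-\qquad\text{and}\qquad m_2(q_\pm)=y+2+z_\pm \; .
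\]
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:split}. The offset in $m_2(q)=y+1$ matters.
Without it, part (b) fails for distributions with $|X|$ supported on two
adjacent values. With it, the lemma is exact, so no discretization error
accumulates over time.

The second lemma, proved in Appendix~\ref{app:tail}, says that for our purposes
the Gaussian is the worst regular shape.

\begin{lemma}[Tail Means of Regular Distributions]\label{lem:tail}
Let $p\in(0,1]$ and $0<c\le\min\{1,\Top_p(|Z|)\}$. If $X$ has a regular
distribution, then
\[
\Top_p(|X|)\ge c\,(\norm{X}_2-1)-3 \; .
\]
\end{lemma}

\section{From Binary Coins to Hilbert Spaces}\label{sec:sharp}

Fix a binary bettor. Let $U_t(x)$ be its smallest reward over all sign sequences
of length $t$ with sum $x$. Extending a minimizing sequence by $+1$ and by $-1$
shows that
\begin{equation}\label{eq:super}
U_0(0)=0\qquad\text{and}\qquad PU_t\le U_{t-1} \; .
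\end{equation}
For $t\ge1$ and $0\le y\le(t-1)^2$, define the potential
\[
\Phi_t(y)=\inf\Big\{\sum_xq(x)U_t(x)\ :\ q\in\cL_t,\ m_2(q)=y+1\Big\} \; .
\]
It is finite. Indeed, symmetric distributions with $|X|$ supported on at most two
adjacent values are regular, and they realize every second moment in $[1,t^2]$.

Let $t\ge2$ and $0\le y\le(t-2)^2$. Apply Lemma~\ref{lem:split} and
\eqref{eq:super} to any $q$ that is feasible for $\Phi_{t-1}(y)$, and take the
infimum over $q$. This gives $\Phi_t(y+1)\le\Phi_{t-1}(y)$ and
\[
\theta\,\Phi_t(y+1+z_+)+(1-\theta)\,\Phi_t(y+1+z_-)\le\Phi_{t-1}(y) \; .
\]
In terms of $d(z)=(\Phi_t(y+1+z)-\Phi_{t-1}(y))/z$, the last inequality reads
$d(z_+)\le d(z_-)$. Put $\lambda_t(y)=\sup_{0<z\le2\sqrt y}d(z)$ for $y>0$, and
$\lambda_t(0)=0$. Then $\lambda_t(y)$ is finite and
\begin{equation}\label{eq:slope}
\Phi_t(y+1+z)\le\Phi_{t-1}(y)+\lambda_t(y)\,z
\qquad\text{whenever $|z|\le2\sqrt y$.}
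\end{equation}
Algorithm~\ref{alg:sharp} bets according to this slope. It skips the first
round, which supplies the offset needed in Lemma~\ref{lem:split}.

\begin{algorithm}[t]
\caption{OLO over $\cH$ from a binary bettor}\label{alg:sharp}
\begin{algorithmic}[1]
\REQUIRE A binary bettor, an admissible pair $(\alpha,\beta)$
\STATE Play $w_1=0$, observe $g_1$, and set $y_1\leftarrow0$
\FOR{$t=2,3,\dots$}
\STATE Play $w_t\leftarrow2(\alpha+\beta)\,\lambda_t(y_{t-1})\,(G_{t-1}-g_1)$
\STATE Observe $g_t$ and set
 $y_t\leftarrow y_{t-1}+1+2\langle g_t,G_{t-1}-g_1\rangle$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Optimal Reduction]\label{thm:upper}
Let $(\alpha,\beta)$ be admissible, and let a binary bettor have guarantee $B$.
In every Hilbert space, Algorithm~\ref{alg:sharp} satisfies
\[
\forall\,t\ge1\quad\forall u\in\cH\qquad
\Regret_t(u)\le\alpha B_t(\norm{u})+\beta B_t(0)+(2+3\alpha)\norm{u} \; .
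\]
\end{theorem}
\begin{proof}
By induction, $y_t\ge\norm{G_t-g_1}^2$. Hence
$z_t=2\langle g_t,G_{t-1}-g_1\rangle$ satisfies $|z_t|\le2\sqrt{y_{t-1}}$, and so
$y_t\le(t-1)^2$. We have $\Phi_1(0)=PU_1(0)\le0$. Summing \eqref{eq:slope} with
$z=z_t$ therefore gives $\Reward_t\ge(\alpha+\beta)\Phi_t(y_t)$.

By \eqref{eq:dual}, $U_t(x)\ge r|x|-B_t(r)$ for all $r\ge0$. Let
$p=\alpha/(\alpha+\beta)$ and $c=1/\alpha$. Admissibility is exactly the
hypothesis on $c$ in Lemma~\ref{lem:tail}. Applying Lemmas~\ref{lem:avg}
and~\ref{lem:tail} to each $q$ that is feasible for $\Phi_t(y_t)$, and using
$\sqrt{y_t+1}\ge\norm{G_t}-1$, we obtain
\begin{equation}\label{eq:potential}
(\alpha+\beta)\,\Phi_t(y_t)\ge
r\,(\norm{G_t}-2-3\alpha)-\alpha B_t(r)-\beta B_t(0)
\qquad\text{for all $r\ge0$.}
\end{equation}
Take $r=\norm{u}$.
\end{proof}

Theorems~\ref{thm:lower} and~\ref{thm:upper} together leave no pair
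$(\alpha,\beta)$ undecided. For admissible pairs the remainder is $O(\norm{u})$,
and for all others it must be of order $\norm{u}\sqrt T$.

A remainder proportional to $\norm{u}$ is also needed. Replicating $[|x|-1]_+$
over three rounds, as in Appendix~\ref{app:lower}, gives $B_3(r)=\frac12+r$ on
$[0,1]$. Then $B_3(1)+(\kappa-1)B_3(0)<\sqrt3$, which \eqref{eq:orth} rules out.

\section{From Data-Dependent Betting to Hilbert Spaces}\label{sec:data}

We now let $B_t(r)=B_t(r;a_1,\dots,a_t)$ depend in an arbitrary way on the
magnitudes $a_i\in[0,1]$ of the coins. This includes bounds in terms of
$\sum_ia_i$ or $\sum_ia_i^2$. Algorithm~\ref{alg:data} uses the bettor as a black
box, and it adds a constant number of vector operations per round. We set
$\sign(0)=1$.

\begin{algorithm}[t]
\caption{OLO over $\cH$ by randomized rounding of the radial coin}\label{alg:data}
\begin{algorithmic}[1]
\REQUIRE A bettor
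\STATE Set $m_0\leftarrow0$
\FOR{$t=1,2,\dots$}
\STATE Set $e_t\leftarrow\sign(m_{t-1})\,G_{t-1}/\norm{G_{t-1}}$, or a fixed unit
 vector if $G_{t-1}=0$
\STATE Get the bet $v_t$ and play $w_t\leftarrow2\kappa\,v_te_t$
\STATE Observe $g_t$, and set $c_t\leftarrow\langle g_t,e_t\rangle$ and
 $m_t\leftarrow m_{t-1}+c_t$
\STATE Draw a coin $\xi_t\in\{-\norm{g_t},\norm{g_t}\}$ with mean $c_t$ and give
 it to the bettor
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Data-Dependent Reduction]\label{thm:data}
Suppose that the bettor has a data-dependent guarantee $B$. For every fixed
sequence of reward vectors, Algorithm~\ref{alg:data} satisfies
\[
\forall\,t\ge1\quad\forall u\in\cH\qquad
\E\Regret_t(u)\le B_t(\norm{u})+(2\kappa-1)B_t(0)+7\norm{u} \; ,
\]
where $B_t$ is evaluated at $a_i=\norm{g_i}$.
\end{theorem}

The proof is in Appendix~\ref{app:data}. The scalar sequence $c_t$ is the one
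used by Cutkosky and Mehta~\cite{CM}, who bound $\norm{G_t}-|m_t|$ by essentially
$(\sum_i\norm{g_i}^2)^{1/2}$. Only the orthogonal parts of the $g_i$ are needed in
that bound, and their total square is precisely the variance created by the
rounding. On an event of constant probability, the rounding noise therefore
covers the whole difference.

Playing $\E w_t$ in place of $w_t$ gives a deterministic algorithm. It satisfies
the same bound on every sequence, including adaptively chosen ones, at the cost
of computing this expectation.

\section{Applications to Potentials and Martingales}

\subsection{Guarantees in Hilbert Space}

A sequence of coin betting potentials $F_t$ for the endowment $\epsilon$ gives a
bettor with guarantee $B_t=F_t^*+\epsilon$, where $F_t^*$ is the Fenchel
conjugate~\cite[Sections~3 and~4]{OP}. Since $B_t(0)\le\epsilon$,
Theorem~\ref{thm:upper} yields the following.

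\begin{corollary}[Potentials without Condition (d)]\label{cor:d}
For every sequence of coin betting potentials with endowment $\epsilon$,
excellent or not, some algorithm over $\cH$ satisfies
$\Regret_t(u)\le F_t^*(\norm{u})+\kappa\epsilon+5\norm{u}$ for all $t$ and $u$.
\end{corollary}

Whether a guarantee is attainable in $\cH$ can also be decided, up to the
overhead, by a one-dimensional test. Let $B_t^*(x)=\sup_{r\ge0}\,(rx-B_t(r))$.

\begin{corollary}[Attainable Guarantees]\label{cor:test}
Let $\cH\ne\{0\}$. If $B$ is attainable over $\cH$ in rounds $1,\dots,T$, then
$\E B_\sigma^*(|S_\sigma|)\le0$ for every stopping time $1\le\sigma\le T$.
Conversely, this condition implies that $B_t(r)+(\kappa-1)B_t(0)+5r$ is
attainable over $\cH$ in these rounds.
\end{corollary}

\subsection{Optimal Stopping}

\begin{corollary}[Comparison with the Random Walk]\label{cor:mart}
Let $M_t$ be a martingale in a separable Hilbert space, with $M_0=0$ and
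$\norm{M_t-M_{t-1}}\le1$. Let $f_1,\dots,f_T:[0,\infty)\to[0,\infty)$ be convex
and nondecreasing. Then
\[
\sup_{1\le\tau\le T}\E f_\tau\big([\norm{M_\tau}-5]_+\big)
\le\kappa\sup_{1\le\sigma\le T}\E f_\sigma(|S_\sigma|) \; ,
\]
where both suprema are over stopping times. The constant $\kappa$ cannot be
decreased, even if $5$ is replaced by a larger constant.
\end{corollary}

The last two corollaries are proved in Appendix~\ref{app:cor}.

\section{Discussion of the Results}

The reduction of~\cite{OP} turns certain betting strategies into algorithms for
Hilbert spaces. Our results show that, up to a sharp overhead, binary coin
betting accounts for every guarantee that depends on $t$ and $\norm{u}$. For a
parameter-free bound, the overhead can be absorbed by starting the bettor with
endowment $\epsilon/\kappa$. This changes a constant inside the logarithm and
adds $5\norm{u}$. In particular, the term $\norm{u}\sqrt t$ contributed by a
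direction learner is avoidable.

Three points are not settled here. For data-dependent guarantees, we only place
the best constant between $\kappa$ and $2\kappa$. We make no claim about the
running time of Algorithm~\ref{alg:sharp}, whose potential is defined by a
minimization. Finally, Theorem~\ref{thm:lower} uses payoffs that are not
logarithmically convex, so a constant smaller than $\kappa$ may suffice for the
subclass in Corollary~\ref{cor:d}.

\appendix

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Fix $b\ge0$. Following Cover's backward induction~\cite{Cover}, let
$F_T(x)=[|x|-b\sqrt T]_+$ and $F_{t-1}=PF_t$. In round $t\le T$, at
$x=G_{t-1}$, bet $w_t=\frac12(F_t(x+1)-F_t(x-1))$. Bet zero afterwards. Since
$F_t$ is convex, $F_t(x+g)\le F_{t-1}(x)+gw_t$ for $|g|\le1$. Hence
\[
\Reward_T\ge[|G_T|-b\sqrt T]_+-\epsilon_T,
\qquad\text{where }\epsilon_T=\E[|S_T|-b\sqrt T]_+ \; .
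\]
So the bettor has a guarantee with $B_T(r)=\epsilon_T+rb\sqrt T$ for
$0\le r\le1$. Let $\psi(b)=\E[|Z|-b]_+$. By the central limit theorem and uniform
integrability, $\epsilon_T/\sqrt T\to\psi(b)$.

\emph{Case 1: $\alpha\Top_{\alpha/(\alpha+\beta)}(|Z|)<1$.}
By \eqref{eq:top}, there are $b\ge0$ and $\gamma>0$ with
$\alpha b+(\alpha+\beta)\psi(b)+\gamma<1$. For large $T$, the right-hand side of
\eqref{eq:impossible} is then below $\sqrt T$ for every unit vector $u$. The
adversary \eqref{eq:orth} forces regret at least $\sqrt T$ against
$u=G_T/\sqrt T$.

\emph{Case 2: $\alpha<1$.}
Let $\gamma=1$. As $\ln\psi(b)\sim-b^2/2$ for $b\to\infty$, we can fix $b$ with
$\psi(\alpha b+1)>(\alpha+\beta)\psi(b)$. Using \eqref{eq:impossible} at $u=0$ and
at unit vectors gives
\[
\Reward_T\ge\big[\norm{G_T}-(\alpha b+1)\sqrt T\big]_+-(\alpha+\beta)\epsilon_T \; .
\]
Let the $g_t$ be independent fair signs times a fixed unit vector. The left-hand
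side has mean zero, while the right-hand side has positive mean for large $T$.
\qed

\section{Proof of Lemma~\ref{lem:split}}\label{app:split}

Let $X\sim q$ and $X'=X+\zeta$, where $\zeta$ is an independent fair sign. Then
$X'\sim Pq$ and $m_2(Pq)=m_2(q)+1$.

\medskip\noindent\emph{Part (a).}
The nonnegative support of $q$ has the form $\{i,i+2,\dots,k\}$, so that of $Pq$
is $\{|i-1|,\dots,k+1\}$, again without gaps. By piecewise linear interpolation,
it suffices to check that $\ln Pq$ is concave, as a function of the square, on
any three consecutive points $x-2,x,x+2$ of this set.

For such a triple, $x\ge2$ and $q(x\pm1)>0$. Choose $A>0$ and $\mu\in\R$ so that
$f(z)=Ae^{\mu z^2}$ agrees with $q$ at $x\pm1$. Neither $(x-3)^2$ nor $(x+3)^2$
lies strictly between $(x-1)^2$ and $(x+1)^2$. Log-concavity of $h$ thus gives
$q(x\pm3)\le f(x\pm3)$. Therefore
\[
Pq(x)=Pf(x)\qquad\text{and}\qquad Pq(x\pm2)\le Pf(x\pm2) \; .
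\]
Now $Pf(z)=Ae^{\mu(z^2+1)}\cosh(2\mu z)$ is log-concave in $z^2$, because
$\tanh(v)/v$ decreases on $(0,\infty)$. The three-point inequality for $Pf$
implies the one for $Pq$.

\medskip\noindent\emph{Part (b).}
Let $Y=(X')^2$. For $\vartheta\in[0,1]$, define
\[
\Psi(\vartheta)=\max\big\{\Cov(\chi(Y),Y)\ :\ 0\le\chi\le1,\
\E\chi(Y)=\vartheta\big\} \; .
\]
This function is concave and vanishes at $0$ and $1$. The maximum is attained by
a threshold rule, which equals $0$ below some point of the support of $Y$, equals
$1$ above it, and may be fractional at that point.

We first show that $\Psi(1/2)\ge\sqrt y$. Let $j^2$ be the threshold for
$\vartheta=1/2$, where $j\ge0$ and $j\equiv t\pmod2$. By Jensen's inequality
conditionally on $X$,
\[
2\Psi(1/2)=\E|Y-j^2|\ge\E|X^2+1-j^2| \; .
\]
If $j=0$, the right-hand side is $y+2\ge2\sqrt y$. If $j\ge1$, parity gives
$|X|\le j-1$ or $|X|\ge j+1$. In both ranges,
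\[
|X^2+1-j^2|\ge j+\frac{X^2-1}{j} \; .
\]
Indeed, equality holds at $|X|=j\pm1$. As a function of $X^2$, the left-hand side
has slope $-1$ in the lower range and slope $1$ in the upper range, while the
right-hand side has slope $1/j\in(0,1]$. Taking expectations gives
$2\Psi(1/2)\ge j+y/j\ge2\sqrt y$.

Since $\theta z_+=(1-\theta)|z_-|$, concavity of $\Psi$ now yields
\begin{equation}\label{eq:room}
0<\theta z_+\le2\sqrt y\,\min\{\theta,1-\theta\}\le\Psi(\theta) \; .
\end{equation}

Consider the ramps $\chi(v)=\min\{1,[a+sv]_+\}$ with slope $s\ge0$. Both $\chi$
and $1-\chi$ are log-concave. For each $s$, some intercept $a$ gives
$\E\chi(Y)=\theta$. Since $\chi$ is pointwise monotone in $a$, this condition
determines $\chi$ on the support of $Y$. Such intercepts stay bounded when $s$
does, so by uniqueness the values of $\chi$ on the support are continuous in
$s$.

At $s=0$, the covariance $\Cov(\chi(Y),Y)$ is zero. For large $s$, the ramp agrees
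with the threshold rule on the finite support, and the covariance is
$\Psi(\theta)$. By \eqref{eq:room}, some ramp has covariance exactly
$\theta z_+$. With this ramp, set
\[
q_+(x)=\frac{\chi(x^2)\,Pq(x)}{\theta},\qquad
q_-(x)=\frac{(1-\chi(x^2))\,Pq(x)}{1-\theta} \; .
\]
Products of log-concave functions are log-concave, so $q_\pm\in\cL_t$ by part
(a). Their second moments are $\E Y+z_+$ and
$\E Y-\theta z_+/(1-\theta)=\E Y+z_-$. \qed

\section{Tail Means of Regular Distributions}\label{app:tail}

We first treat truncated Gaussians. We use Sampford's
inequality~\cite{Sampford}, which states that
\begin{equation}\label{eq:sampford}
(2H(l)-l)(H(l)-l)>1\qquad\text{for all $l\in\R$.}
\end{equation}
Since $H'=H(H-l)$ and $H''=H\,[(2H-l)(H-l)-1]$, it also shows that $H$ is convex.

\begin{lemma}[Truncated Gaussians]\label{lem:gauss}
Let $p$ and $c$ be as in Lemma~\ref{lem:tail}. Let $Y$ be a positive multiple of
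$Z$ conditioned on $Z>l$, where $l\ge0$. Then $\Top_p(Y)\ge c\norm{Y}_2$.
\end{lemma}
\begin{proof}
By homogeneity, take the multiple to be $1$. Define $b=b(l)\ge l$ by
$Q(b)=pQ(l)$, so that $b'(l)=H(l)/H(b)$. We have $\Top_p(Y)=H(b)$ and
$\E Y^2=1+lH(l)$. Let
\[
D(l)=H(b(l))^2-c^2\big(1+lH(l)\big) \; .
\]
Then $D(0)\ge0$ by the assumption on $c$, and
\[
D'(l)=H(l)\Big[2H'(b)-c^2\big(1+l(H(l)-l)\big)\Big] \; .
\]
By convexity of $H$ and by \eqref{eq:sampford},
\[
2H'(b)\ge2H(l)(H(l)-l)>1+l(H(l)-l)>0 \; .
\]
As $c\le1$, we get $D'>0$, and so $D\ge0$ on $[0,\infty)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:tail}]
We reduce to Lemma~\ref{lem:gauss} by a sign-change argument of a classical
kind~\cite{Karlin}.

\emph{Step 1: removing atoms.}
Let $X\sim q\in\cL_t$. For $z\ge0$, let $k(z)\ge0$ be the integer $k\equiv t\pmod2$
with $z\in[k-1,k+1)$. Let $V=|X+\nu|$, where $\nu$ is independent and uniform on
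$[-1,1]$. Then $V$ has density $f(z)=q(k(z))$ on $[0,\infty)$, and
\begin{equation}\label{eq:smooth}
\Top_p(|X|)\ge\Top_p(V)-1,\qquad\norm{V}_2\ge\norm{X}_2 \; .
\end{equation}
Choose $b\ge0$ with $\Pr[V>b]=p$. If $V\le b+2$ almost surely, then
$\Top_p(|X|)\ge b-1\ge\norm{X}_2-3$, and we are done. Assume from now on that
$\Pr[V>b+2]>0$.

\emph{Step 2: comparison with a discretized Gaussian.}
Consider the distribution on $(b,\infty)$ with density proportional to
$e^{-\mu k(z)^2}$. Its mean is continuous in $\mu>0$ and tends to infinity as
$\mu\to0$. As $\mu\to\infty$, it tends to the midpoint of $(b,k(b)+1)$. The mean
$\E[V\mid V>b]$ exceeds this midpoint, because $f$ is constant on that interval
and has mass beyond it. So there are $A,\mu>0$ such that
$f_1(z)=Ae^{-\mu k(z)^2}$ satisfies
\begin{equation}\label{eq:match}
\int_b^\infty(f-f_1)\,dz=\int_b^\infty z\,(f-f_1)\,dz=0 \; .
\end{equation}

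The set $I=\{z\ge0:f(z)>f_1(z)\}$ is an interval, since $h(v)e^{\mu v}$ is
log-concave and $k(z)^2$ is nondecreasing. As $f$ has bounded support,
\eqref{eq:match} shows that $I\cap(b,\infty)$ has finite endpoints $z_1<z_2$. If
$z_1=b$, then $(z_2-z)(f-f_1)$ would be nonnegative on $(b,\infty)$ with positive
integral, contradicting \eqref{eq:match}. Hence $z_1>b$, and $f\le f_1$ on
$[0,b]$.

Integrating $(z-z_1)(z-z_2)(f-f_1)\le0$ over $(b,\infty)$ and using
\eqref{eq:match} gives
\[
\int_b^\infty z^2f\,dz\le\int_b^\infty z^2f_1\,dz \; .
\]
Since $f\le f_1$ on $[0,b]$, there is $l\in[0,b]$ with
$\int_l^bf_1=\int_0^bf=1-p$. Integrating
$(z^2-l^2)(f-f_1\mathbf 1_{z>l})\le0$ over $[0,b]$ gives
\[
\int_0^bz^2f\,dz\le\int_l^bz^2f_1\,dz \; .
\]
Thus a variable $V_1$ with probability density $f_1\mathbf 1_{z>l}$ satisfies
\begin{equation}\label{eq:compare}
\Top_p(V_1)=\Top_p(V),\qquad\norm{V_1}_2\ge\norm{V}_2 \; .
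\end{equation}

\emph{Step 3: removing the discretization.}
The function $f_2(z)=Ae^{-\mu[z]_+^2}$ is nonincreasing and log-concave on $\R$.
Let $N_i(z)=\int_z^\infty f_i$ for $i=1,2$. Since $|k(z)-z|\le1$,
\[
N_2(z+1)\le N_1(z)\le N_2(z-1)\qquad\text{for $z\ge0$.}
\]
Let $\omega$ be uniform on $(0,1)$, and realize $V_1=N_1^{-1}(\omega)$ and
$V_2=N_2^{-1}(\omega)$. Then $|V_1-V_2|\le1$. The variable $V_2$ has density $f_2$
on $(l_2,\infty)$, where $l_2=N_2^{-1}(1)\ge l-1\ge-1$.

If $l_2\ge0$, put $Y=V_2$. Otherwise put $Y=N_2^{-1}(\omega N_2(0))$, which is
distributed as a multiple of $|Z|$ and satisfies $Y\ge V_2$. In this second case,
log-concavity of the tail integral $N_2$ gives
\[
N_2(l_2+Y)=\frac{N_2(l_2+Y)}{N_2(l_2)}\ge\frac{N_2(Y)}{N_2(0)}=\omega \; ,
\]
so that $V_2\ge l_2+Y\ge Y-1$.

In both cases Lemma~\ref{lem:gauss} applies to $Y$, and $Y-2\le V_1\le Y+1$.
Together with \eqref{eq:smooth} and \eqref{eq:compare}, this yields
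\[
\Top_p(|X|)\ge\Top_p(Y)-3\ge c\norm{Y}_2-3
\ge c(\norm{V_1}_2-1)-3\ge c(\norm{X}_2-1)-3 \; .\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:data}}\label{app:data}

Fix the reward vectors. Then $e_t$, $c_t$ and $m_t$ are deterministic, and the
coins $\xi_t$ are independent. The sum $X_t=\sum_{i\le t}\xi_i$ has mean $m_t$ and
variance $s_t=\sum_{i\le t}d_i^2$, where $d_i^2=\norm{g_i}^2-c_i^2$. We claim that
\begin{equation}\label{eq:invariant}
\norm{G_t}\le|m_t|+\sqrt{s_t+1} \; .
\end{equation}
This is clear for $t=0$. For the induction step, let
$\rho=\norm{G_{t-1}}+\sign(m_{t-1})\,c_t$, so that $\norm{G_t}^2=\rho^2+d_t^2$.
Since $|m_t|\ge|m_{t-1}|+\sign(m_{t-1})\,c_t$, the induction hypothesis gives
$\rho\le|m_t|+\sqrt{s_{t-1}+1}$. Also $\rho\ge-1$, so the same bound holds for
$|\rho|$. The triangle inequality in $\R^2$ then gives
\[
\norm{G_t}\le\sqrt{\big(|m_t|+\sqrt{s_{t-1}+1}\big)^2+d_t^2}
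\le|m_t|+\sqrt{s_{t-1}+1+d_t^2} \; ,
\]
which is \eqref{eq:invariant}.

We use the mean central limit theorem in the form proved by
Goldstein~\cite{Goldstein}. If $\eta_i$ are independent and centered, with total
variance $s>0$, then the $L^1$-Wasserstein distance between $\sum_i\eta_i$ and
$\sqrt s\,Z$ is at most $s^{-1}\sum_i\E|\eta_i|^3$. Here $|\xi_i-c_i|\le2$, so
there is a coupling with
\[
\E\big|\sign(m_t)(X_t-m_t)-\sqrt{s_t}\,Z\big|\le2 \; .
\]
This also holds trivially when $s_t=0$. The event $Z>b_*$ has probability
$p=1/(2\kappa)$, and $\E[Z\mid Z>b_*]=1$. Conditioning on it and using
\eqref{eq:invariant},
\[
\Top_p(|X_t|)\ge|m_t|+\sqrt{s_t}-4\kappa\ge\norm{G_t}-1-4\kappa\ge\norm{G_t}-7 \; .
\]

Let $R=\sum_{i\le t}v_i\xi_i$ be the bettor's reward. The coin $\xi_i$ is
independent of $v_i$ and has mean $\langle g_i,e_i\rangle$. Hence
$\E\Reward_t=2\kappa\,\E R=\frac1p\E R$. In every realization
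$|\xi_i|=\norm{g_i}$, so the function $B_t$ is not random. Lemma~\ref{lem:avg}
with $r=\norm{u}$ completes the proof. \qed

\section{Proofs of Corollaries~\ref{cor:test} and~\ref{cor:mart}}\label{app:cor}

\begin{proof}[Proof of Corollary~\ref{cor:test}]
Feed the algorithm fair signs times a fixed unit vector. Its reward is a
martingale, and it is at least $B_t^*(|S_t|)$ by \eqref{eq:dual}. Optional
stopping gives the condition.

Conversely, define $E_T(x)=B_T^*(|x|)$ and
$E_t(x)=\max\{B_t^*(|x|),PE_{t+1}(x)\}$ for $1\le t<T$, at the points that $S_t$
can reach. The value $PE_1(0)$ is the supremum of $\E B_\sigma^*(|S_\sigma|)$ over
stopping times, so $PE_1(0)\le0$. The binary bettor that bets
$\frac12(E_t(x+1)-E_t(x-1))$ at $x=G_{t-1}$ has $\Reward_t\ge E_t(G_t)$ by
induction. It therefore has guarantee $B$ up to time $T$. Apply
Theorem~\ref{thm:upper} with $(\alpha,\beta)=(1,\kappa-1)$.
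\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:mart}]
Let $\epsilon=\sup_\sigma\E f_\sigma(|S_\sigma|)$ and
$B_t(r)=\epsilon+\sup_{x\ge0}(rx-f_t(x))$. Then $B_t(0)\le\epsilon$, and by convex
duality
\[
\sup_{r\ge0}\,(rx-B_t(r))=f_t([x]_+)-\epsilon\qquad\text{for all $x\in\R$.}
\]
The preceding proof supplies a binary bettor with guarantee $B$. Run
Algorithm~\ref{alg:sharp} on $g_t=M_t-M_{t-1}$ with
$(\alpha,\beta)=(1,\kappa-1)$. Maximizing \eqref{eq:potential} over $r$ gives
\[
\kappa\,\Phi_t(y_t)\ge f_t\big([\norm{M_t}-5]_+\big)-\kappa\epsilon \; .
\]
The set $\cL_t$ is compact, so the bounded function $\Phi_t$ is lower
semicontinuous, and hence measurable. By \eqref{eq:slope}, $\Phi_t(y_t)$ is a
supermartingale, and it starts at $\Phi_1(0)\le0$. Optional stopping proves the
inequality.

For sharpness, let $M_t$ be the planar martingale whose increments are unit
vectors orthogonal to $M_{t-1}$, with fair signs. Then $\norm{M_T}=\sqrt T$. Take
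$f_T(x)=[x-b_*\sqrt T]_+$ and $f_t=0$ for $t<T$. With any fixed constant in place
of $5$, the ratio of the two suprema tends to
\[
\frac{1-b_*}{\E[|Z|-b_*]_+}=\frac{1-b_*}{2Q(b_*)\,(H(b_*)-b_*)}=\kappa \; .\qedhere
\]
\end{proof}

\end{document}
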